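# How much can any schedule accelerate Nesterov FedAvg on least squares?

Claude

*Autonomous unpublished manuscript*

We determine, up to logarithmic factors, how fast Nesterov FedAvg can be when its step sizes $\alpha_t$ and momenta $\beta_t$ are scheduled optimally. The setting is noiseless Gaussian least squares on $N$ identically distributed devices. The Hessian has eigenvalues $Li^{-q}$ with $q>1$ and condition number $\kappa$, and the devices communicate every $E\le\kappa$ steps. Among all deterministic schedules with $0\le\alpha_t\le2/L$ and $0\le\beta_t\le1$, the number of steps needed to halve the last iterate's error from the worst starting point is

$$\widetilde\Theta\left(\frac{\kappa}{N^q}+\sqrt{E\kappa}\right).$$

The upper bound requires averaging the momentum state along with the model; the lower bound holds either way. The term $\kappa/N^q$ remains necessary when the step sizes may be arbitrarily large. Heavy-ball momentum, with $0\le\alpha_t\le2/L$ and $0\le\beta_t\le1$, needs $\widetilde\Omega(\kappa/N)$ steps under every schedule.

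Our starting point is a note that adapts the FedAvg analysis of Li et al. [1] to Nesterov's updates and obtains an $O(1/T)$ rate when $\beta_t\le\alpha_t=O(1/t)$. Qu et al. [2] establish linear speedup for the same algorithm. Neither result shows a gain from momentum.

Kidambi et al. [3] and Liu and Belkin [4] prove that heavy ball and Nesterov SGD, respectively, can fail to accelerate with *constant* parameters. Constant parameters are studied further in [5, 6, 7, 8]. The closest of these works is Wang et al. [6], which compares the two momenta on power-law spectra as the batch size grows. We claim no novelty for the case $E=1$ of our upper bound.

Our main contribution is the lower bound for arbitrary schedules. A stability analysis cannot give it, because a schedule may be unstable for a while and repair the damage later, or take its large steps only when the error happens to be small. We know of no earlier bound of this kind for time-varying momentum on least squares.

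Each device starts from $y_0^k=w_0^k=w_0$ and computes

$$
\begin{aligned}
y_{t+1}^k&=w_t^k-\alpha_tg_{t,k},\\
w_{t+1}^k&=y_{t+1}^k+\beta_t(y_{t+1}^k-y_t^k).
\end{aligned}\tag{1}
$$

When $t+1\in\mathcal I_E=\{E,2E,\dots\}$, the vectors $w_{t+1}^k$ are replaced by their mean. Under *full averaging*, the $y_{t+1}^k$ are then replaced by their mean too. For $E=1$ the two versions produce the same $w_t^k$. The virtual sequences are $\overline y_t=\frac1N\sum_ky_t^k$ and $\overline w_t=\frac1N\sum_kw_t^k$.

The stochastic gradient is

$$g_{t,k}=\big(z^\top(w_t^k-w^*)+\sigma z'\big)z,\qquad z\sim\mathcal N(0,H),\quad z'\sim\mathcal N(0,1),$$

with fresh independent $z,z'$ for each $(t,k)$. Thus $F(w)-F^*=\frac12\|w-w^*\|_H^2$. The eigenvalues of $H$ are $L=\lambda_1\ge\dots\ge\lambda_d>0$, and $\kappa=L/\lambda_d$.

A *schedule* is any deterministic sequence with $\alpha_t\ge0$ and $0\le\beta_t\le1$. It may depend on the whole problem and on the horizon. The *heavy-ball version* evaluates $g_{t,k}$ at $y_t^k$, and its error is measured at $\overline y_T$.

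Let $m(\lambda)$ be the number of eigenvalues in $[\lambda,2\lambda]$. Let $\Delta(\mu)$ be the part of $F(w_0)-F^*$ carried by eigenvalues at most $\mu$. Put $\nu_0=10^{12}$; we have not optimized constants.

**Theorem 1.** *Let $\mu$ be any eigenvalue of $H$, let $\lambda\ge\mu$, and put $\Lambda=\log(2N\lambda/\mu)$. Suppose that some schedule, with or without full averaging, achieves*

$$\mathbb EF(\overline w_T)-F^*<\Delta(\mu)/2 .$$

*Then the following hold with an absolute constant $c>0$.*

*(i) If all $\alpha_t\le2/\lambda$ and $m(\lambda)\ge\nu_0N$, then $T\ge c\lambda/(\mu\Lambda)$.*

*(ii) If all $\alpha_t\le2/\lambda$ and $m(\lambda)\ge\nu_0$, then $T\lceil T/E\rceil\ge c\lambda/(\mu\Lambda)$.*

*(iii) If $\nu\ge\nu_0$ and $m(h)\ge\nu N$ for every $h\in[\mu,\lambda]$, then, with no upper bound on the step sizes,*

$$T\ge\frac c\Lambda\Big(\frac\lambda\mu\Big)^{1-8/\sqrt\nu}.$$

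*(iv) If instead the heavy-ball version reaches this accuracy, $\lambda$ is an eigenvalue, and all $\alpha_t\le10^{-4}/\lambda$, then $T\ge c\lambda/(N\mu\Lambda)$.*

**Theorem 2.** *Let $\mu=\lambda_d$, and let $\lambda\ge\mu$ satisfy $d_\lambda:=\sum_i\min(1,\lambda_i/\lambda)\le N/128$. Use full averaging and the constant parameters given by*

$$\frac1\alpha=2L+\lambda+128(E-1)\operatorname{tr}H,\qquad\tau=\max\Big\{\frac\lambda\mu,\frac1{\sqrt{\alpha\mu}}\Big\},\qquad\beta=1-\alpha\mu\tau .$$

*Then, for every $w_0$ and $T$,*

$$\mathbb EF(\overline w_T)-F^*\le192\,\tau e^{-T/(4\tau)}\big(F(w_0)-F^*\big)+\frac{32\sigma^2d_\lambda}N .$$

For large $T$, taking $\lambda=\mu T/(12\log T)$ makes the last term $O(\sigma^2\operatorname{tr}H\log T/(\mu NT))$. This is the familiar $1/T$ regime, up to a logarithm. Theorem 1 limits how soon it can begin.

**Corollary 1.** *Let $\lambda_i=Li^{-q}$ with $q>1$, let $1\le E\le\kappa$, and put $\Lambda=\log(2N\kappa)$. The constants below depend only on $q$. In the lower bounds (a)–(c), $w_0-w^*$ is an eigenvector for $\lambda_d$, and $T$ is any time at which the expected excess risk is below half its initial value.*

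*(a) Every schedule with $\alpha_t\le2/L$ has*

$$T\ge\frac c\Lambda\Big(\frac\kappa{N^q}+\sqrt{E\kappa}\Big).$$

*Conversely, if $\sigma=0$, constant parameters with full averaging reach relative error $\epsilon\le1/2$ from any $w_0$ within $C(\kappa/N^q+\sqrt{E\kappa})\log(2\kappa/\epsilon)$ steps.*

*(b) Every schedule has $T\ge c\kappa/(N^q\Lambda^{2q+1})$.*

*(c) For the heavy-ball version, every schedule with $\alpha_t\le2/L$ has $T\ge c\kappa/(N\Lambda)$.*

*(d) For any $w_0$, any schedule and any $T\ge1$, put $j=\lceil CNT^{1/q}\log^{2+1/q}(2NT)\rceil$. If $j\le d$, then $\mathbb EF(\overline w_T)-F^*\ge\Delta(\lambda_j)/2$.*

Without momentum, step sizes at most $2/L$ need at least $\kappa/8$ steps for every $N$, as (12) below shows. So Nesterov's momentum gains a factor $\min\{N^q,\sqrt{\kappa/E}\}$ over this bound, up to logarithms. The gain is superlinear in $N$ until communication becomes the bottleneck. For bounded $N$, no schedule gains a power of $\kappa$.

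Part (d) concerns scaling laws. If $\Delta(\lambda_j)\asymp\lambda_j^\zeta$ and $d$ is large enough, then at fixed $N$ no schedule beats $T^{-\zeta}$ by more than logarithms. Constant-step SGD already attains this rate for $\sigma=0$ and $\zeta<2-1/q$ (see [5]). Bordelon and Mori [9] report improved exponents from numerically optimized momentum schedules. Part (d) excludes such an improvement, asymptotically and at fixed $N$, for the update (1) with $\beta_t\in[0,1]$.

The lower bounds concern the last iterate of this particular update. They do not cover methods with an additional parameter, which can accelerate [4, 10], or parametrizations whose effective $\beta_t$ exceeds one.

Both theorems use a reduction to scalar recursions, in the manner of the standard propagator expansion [5]. Define

$$r_t=\mathbb E\|w_t^k-w^*\|_H^2+\sigma^2,\qquad\overline r_t=\mathbb E\|\overline w_t-w^*\|_H^2 .$$

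By symmetry $r_t$ does not depend on $k$, and Jensen's inequality gives $\overline r_t\le r_t$.

Fix an eigenvector with eigenvalue $h$. Represent a point $w$ by $\sqrt h$ times the component of $w-w^*$ along this eigenvector. The squares of these coordinates sum to $\|w-w^*\|_H^2$. Writing $y_t,w_t$ for the coordinates of the virtual sequences, and $v_t=w_t-y_t$, we have

$$y_{t+1}=y_t+v_t+f_t,\qquad v_{t+1}=\beta_t(v_t+f_t),\qquad f_t=\alpha_th(\xi_t-w_t).\tag2$$

Here $\xi_t$ is the mean of the device noises $\xi_t^k$. Between communications, device $k$ follows (2) with $\xi_t^k$ in place of $\xi_t$.

Given the past, the $\xi_t^k$ are independent and centered. By the Gaussian fourth-moment formula, the conditional variance of $\xi_t^k$ is $\|w_t^k-w^*\|_H^2+\sigma^2$ plus the square of the device's current coordinate. Hence

$$r_t\le\mathbb E(\xi_t^k)^2\le2r_t,\qquad r_t/N\le\mathbb E\xi_t^2\le2r_t/N.\tag3$$

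Put $\pi(s,t)=\beta_s\cdots\beta_{t-1}$, with $\pi(s,s)=1$, and $\ell(s,t)=\sum_{u=s}^t\pi(s,u)$. Unrolling (2) gives

$$
\begin{aligned}
y_t&=y_s+\ell(s,t-1)v_s+\sum_{u=s}^{t-1}\ell(u,t-1)f_u,\\
w_t&=y_s+\ell(s,t)v_s+\sum_{u=s}^{t-1}\ell(u,t)f_u .
\end{aligned}\tag4
$$

Solving the recursion expresses $w_t$ as $P_h(t)w_0+\sum_{s<t}K_h(s,t)\xi_s$, with deterministic coefficients. These terms are orthogonal in $L^2$.

*Proof of Theorem 1.* The main step shows that noise multiplies the area spanned by $y_t$ and $w_t$ in $L^2$ exponentially fast, as long as momentum is retained. We then show that a successful schedule cannot afford such growth.

First we need an inequality of Carlson type. Given numbers $x_t\ge0$, call a pair $s\le t$ *short* if

$$\sum_{u=s}^{t-1}x_u(u-s+1)\le\tfrac18 .$$

A pair nested inside a short pair is short.

**Lemma 1.** *On a finite interval of integers, let $\rho_t\ge1$ satisfy $\rho_s\rho_t\ge(t-s)^2$ for every short pair. Put $Q=\sum_tx_t^2\rho_t^2$. Then*

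$$\sum_tx_t\le80Q+\sqrt{5Q}.$$

*Proof.* Let $J$ be an interval whose endpoints form a short pair, and let $p$ minimize $\rho$ on $J$. For $u\in J$ we have $\rho_u\ge\max\{\rho_p,(u-p)^2/\rho_p\}$. Comparison with an integral gives

$$\sum_{u\in J}\frac1{\rho_u}\le\frac{1+4\rho_p}{\rho_p}\le5 .\tag5$$

For a short pair, $t-s+1\le2\sqrt{\rho_s\rho_t}$, so

$$x_sx_t(t-s+1)\le\frac{x_s^2\rho_s^2}{\rho_t}+\frac{x_t^2\rho_t^2}{\rho_s}.$$

If one member of a short pair is fixed, the other ranges over an interval to which (5) applies. Summing over all short pairs therefore gives

$$\sum_{(s,t)\text{ short}}x_sx_t(t-s+1)\le10Q .$$

Let $n$ be the last index. Suppose $(s,n)$ is not short, and let $t$ be the last index with $(s,t)$ short. Then $\sum_{u=s}^tx_u(u-s+1)>1/8$. So the $x_s$ of all such $s$ sum to at most $80Q$. The remaining indices form an interval with short endpoints. By Cauchy–Schwarz and (5), their $x_s$ sum to at most $\sqrt{5Q}$. □

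From now on $x_t=\lambda\alpha_t$, and $\|\cdot\|$ denotes the $L^2$ norm of a scalar random variable. A *window* is an interval of steps $[a,b)$ with $\pi(a,b)\ge1/2$.

**Lemma 2.** *Let $[a,b)$ be a window of length at most $T$. For $i=1,\dots,m$, let $(y_t^i,w_t^i)$ follow (2) from $y_a^i=w_a^i=0$, with $h_i\in[\lambda,2\lambda]$ and with noises $\xi_t^i$ that are orthogonal across time. Put $W_t^2=\frac1m\sum_i\|w_t^i\|^2$. Suppose that, for all $i$ and $a\le t<b$,*

$$\|\xi_t^i\|^2\ge\nu_0W_t^2,\qquad\|\xi_t^i\|\ge\sigma_0>0,\qquad x_t(\|\xi_t^i\|+\|w_t^i\|)\le B .$$

*Then, with an absolute constant $C$,*

$$\sum_{t=a}^{b-1}\min(x_t,1)\le C\log(2+TB/\sigma_0).$$

*Proof.* Let $A_t^i$ be the area of the parallelogram spanned by $y_t^i$ and $w_t^i$ in $L^2$. Let $D_t$ be the geometric mean of $A_t^1,\dots,A_t^m$. We omit the index $i$ when it is fixed.

The area $A_{t+1}$ is $\beta_t$ times the area spanned by $y_t$ and $y_{t+1}$. Since $y_{t+1}=(1-\alpha_th)w_t+\alpha_th\xi_t$, and $\xi_t$ is orthogonal to $y_t$ and $w_t$,

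$$A_{t+1}^2=\beta_t^2\Big[(1-\alpha_th)^2A_t^2+\alpha_t^2h^2\|\xi_t\|^2\|y_t\|^2\Big].\tag6$$

*Short pairs.* Let $(s,t)$ be short, and consider the noiseless solution with $y_s=0$ and $v_s=1$. We claim that

$$y_t\ge\frac{t-s}4,\qquad\frac{t-s+1}4\le w_t\le t-s+1 .\tag7$$

Use induction on $t$. The earlier bounds give $0\le\sum_{u=s}^{t-1}\alpha_uhw_u\le1/4$. Inside a window, $(t-s+1)/2\le\ell(s,t)\le t-s+1$. Substitution in (4) proves (7).

The noiseless solution with $w_s=0$ and $v_s=1$ has $y_{s+1}=0$ and $v_{s+1}=\beta_s$. By (7), it satisfies $w_t\ge(t-s)/8$.

Return to the noisy process. The variable $y_t$ is a multiple of $y_s$, plus at least $(t-s)/4$ times $v_s$, plus noise orthogonal to both. Likewise $w_t$ is a multiple of $w_s$, plus at least $(t-s)/8$ times $v_s$, plus orthogonal noise. A product of two norms bounds the corresponding area, so for short pairs

$$\|y_s\|\|y_t\|\ge\frac{t-s}8A_s,\qquad\|w_s\|\|w_t\|\ge\frac{t-s}8A_s .\tag8$$

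*The first positive area.* If fewer than two steps have $x_t\ge1/(8T^2)$, the sum in the lemma is at most $2$. Otherwise let $s<t$ be the first two such steps, and set $t_1=t+1$.

The coefficient of $\xi_s$ in $y_t$ is $\alpha_sh$ times the solution in (7), computed with $\alpha_s$ replaced by zero. After this replacement $(s,t)$ is short. Hence $\|y_t\|\ge x_s\sigma_0/4$, and (6) gives

$$D_{t_1}\ge\frac{\sigma_0^2}{512T^4}.\tag9$$

The steps before $t_1$ contribute at most $3$ to the sum.

*Large steps.* Call step $t$ large if $x_t>10^{-4}$, and small otherwise. For a large step, (6) gives $A_{t+1}^i\ge50\,W_t\|y_t^i\|$. The number $W_t$ is at least the geometric mean of the $\|w_t^i\|$, and $\|y_t^i\|\|w_t^i\|\ge A_t^i$. Therefore $D_{t+1}\ge50D_t$.

*Runs of small steps.* Let $[s_0,s_1)$ be a run of small steps with $\sum x_t\le1/16$. Every product of factors $\beta_u(1-\alpha_uh)$ over part of the run is at least $\frac12\cdot\frac78>\frac13$. So (6) yields

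$$A_t\ge\frac{A_{s_0}}3\quad(s_0\le t\le s_1),\qquad A_{s_1}^2\ge\frac{\nu_0}9\sum_{t=s_0}^{s_1-1}x_t^2W_t^2\|y_t\|^2 .\tag{10}$$

Call the run *complete* if also $\sum x_t\ge1/32$. Suppose it is complete and $D_{s_0}>0$. Let $\overline A$ be the arithmetic mean of the $A_{s_0}^i$. Fix $i$ and define

$$\rho_t=\max\Big\{1,\ 24\,W_t\|y_t^i\|\big/\sqrt{\overline A\,A_{s_0}^i}\Big\}.$$

For a short pair in the run, (8), (10) and Cauchy–Schwarz give

$$W_sW_t\ge\frac{t-s}{24}\,\overline A,\qquad\|y_s^i\|\|y_t^i\|\ge\frac{t-s}{24}\,A_{s_0}^i .$$

Thus $\rho_s\rho_t\ge(t-s)^2$. Lemma 1 and $\sum x_t\ge1/32$ force $Q>10^{-4}$. Since $\sum x_t^2\le10^{-4}/16$, we obtain

$$\sum_{t=s_0}^{s_1-1}x_t^2W_t^2\|y_t^i\|^2\ge10^{-7}\,\overline A\,A_{s_0}^i .\tag{11}$$

By (10), $(A_{s_1}^i)^2\ge10^4\,\overline A\,A_{s_0}^i$. Taking geometric means and using $\overline A\ge D_{s_0}$ gives $D_{s_1}\ge100D_{s_0}$.

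*Conclusion.* Scan the steps from $t_1$ onward. Close a piece whenever a large step occurs or the current run becomes complete. Each closed piece multiplies $D$ by at least $50/3>e^2$ and contributes at most $2$ to $\sum\min(x_t,1)$. The final, unfinished piece contributes less than $1$ and loses at most a factor $3$. Therefore

$$D_b\ge\frac13D_{t_1}\exp\Big(\sum_{t=t_1}^{b-1}\min(x_t,1)-1\Big).$$

On the other hand, $\|f_t\|\le2B$, so (4) gives $D_b\le16T^4B^2$. Combining these bounds with (9) proves the lemma. □

Next we extract constraints from the success of the schedule. We may assume $T\le\lambda/\mu$, since otherwise all four claims are immediate. We may also take $T$ to be the first successful time. With $\Delta=\Delta(\mu)$, this means

$$\overline r_T<\Delta\le\overline r_t\le r_t\qquad(t<T).$$

Define

$$\eta(s,t)=\alpha_s\ell(s,t),\qquad S(s,t)=\sum_{s<u<t}\eta(u,t),\qquad\eta_s=\eta(s,T).$$

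Both $\eta(s,t)$ and $S(s,t)$ are nondecreasing in $t$. By (4),

$$K_h(s,t)=h\eta(s,t)-h\sum_{s<u<t}\eta(u,t)K_h(s,u).$$

Whenever $hS(s,t)\le1$, induction on $t$ gives

$$h\eta(s,t)\big(1-hS(s,t)\big)\le K_h(s,t)\le h\eta(s,t).$$

The same induction gives $P_h(t)\ge1-hS(-1,t)$ whenever $hS(-1,t)\le1$.

If $\mu\sum_{t<T}\eta_t\le1/4$, then $P_h(T)\ge3/4$ for every $h\le\mu$. This would imply $\overline r_T\ge\frac9{16}\cdot2\Delta>\Delta$. Hence there is a largest $t_0\ge0$ with

$$\sum_{t=t_0}^{T-1}\eta_t>\frac1{4\mu},\tag{12}$$

and its maximality gives $S(t_0,T)\le1/(4\mu)$.

For $t_0\le t<T$ we now have $K_\mu(t,T)\ge\frac34\mu\alpha_t$. Noise injected at such a time into the eigendirection of $\mu$ therefore survives until time $T$. By (3) and orthogonality, $\overline r_T\ge\frac9{16}\mu^2\alpha_t^2r_t/N$, so

$$\alpha_t\sqrt{r_t}\le\frac{4\sqrt{N\Delta}}{3\mu}\qquad(t_0\le t<T).\tag{13}$$

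We also need a summation bound. Suppose every window inside $[t_0,T)$ has $\sum\min(x_t,1)\le M$, where $M\ge1$. For fixed $u$, the indices $t\le u$ in $[t_0,T)$ with $2^{-j-1}<\pi(t,u)\le2^{-j}$ form a window followed by one more step. Summing over $j\ge0$ and then over $u\le T$ gives

$$\sum_{t=t_0}^{T-1}\min(x_t,1)\,\ell(t,T)\le2(M+1)(T+1)\le8MT .\tag{14}$$

*Part (i).* Take a window $[a,b)$ inside $[t_0,T)$. For each of the $m=m(\lambda)$ eigenvalues in $[\lambda,2\lambda]$, keep only the part of the virtual sequences generated by noise from time $a$ onward. This part follows (2) from zero and is orthogonal to the discarded part. Hence $mW_t^2\le r_t$.

By (3), (13) and $m\ge\nu_0N$, Lemma 2 applies with

$$\sigma_0=\sqrt{\Delta/N},\qquad B=4\sqrt{N\Delta}\,\lambda/\mu .$$

Since $T\le\lambda/\mu$, we can take $M=C\Lambda$ in (14). This did not use any upper bound on $\alpha_t$.

If all $x_t\le2$, then $x_t\le2\min(x_t,1)$. Combining (12) and (14) gives $\lambda/(4\mu)\le16MT$, which proves (i).

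*Part (ii).* Take a window inside $[t_0,T)$ that lies within one communication round. Apply the preceding argument to the coordinates and noises of a single device. Its noise variance is at least $r_t$, so $m(\lambda)\ge\nu_0$ suffices, and the same $\sigma_0$ and $B$ work.

A general window splits into at most $\lceil T/E\rceil$ such windows. We may therefore take $M=C\Lambda\lceil T/E\rceil$ and conclude as in (i).

*Part (iii).* Inequality (14) still holds with $M=C\Lambda$. Call a step *long* if $x_t>1$. By (14), the other steps contribute at most $8MT/\lambda$ to (12).

To control the long steps we chain them together, comparing each with the gap that follows it. Ma and Chen [11] use selected long steps in a similar way for deterministic gradient descent.

Let $t_0\le s<t\le T$, and set $h=\min\{\lambda,1/(4S(s,t))\}$, which lies in $[\mu,\lambda]$. Each of the at least $\nu N$ eigenvalues $h'\in[h,2h]$ has $K_{h'}(s,t)\ge h\eta(s,t)/2$. Thus

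$$\sqrt{\overline r_t}\ge\frac{\sqrt\nu}2\,h\,\eta(s,t)\sqrt{r_s}.$$

For $s<u<t$ we have $\ell(s,t)=\ell(s,u-1)+\pi(s,u)\ell(u,t)$. So the ratio $\ell(u,t)/\ell(s,t)$ is nondecreasing in $t$. If $s$ is long, it follows that

$$\frac{S(s,t)}{\eta(s,t)}\le\frac G{\eta_s},\qquad G:=\sum_{s<u<t}\eta_u .$$

Put $\delta=8/\sqrt\nu$. For a long step $s$ with $\eta_s>\theta>0$, we have $\lambda\eta(s,t)>1$, and therefore

$$\sqrt{\overline r_t}\ge\frac{\theta}{\delta(\theta+G)}\sqrt{r_s}.\tag{15}$$

With sums over $[t_0,T)$, define

$$\Psi(\theta)=\sum_{t\text{ not long}}\eta_t+\sum_{t\text{ long}}\min(\eta_t,\theta).$$

Its right derivative $n=n(\theta)$ is the number of long steps with $\eta_t>\theta$.

Suppose $n\ge1$. Apply (15) from each of these steps to the next, and from the last one to $T$, using $r_t\ge\overline r_t$ at each link. Let $G_1,\dots,G_n$ be the gaps. Since $\overline r_T$ is smaller than every earlier $r_t$,

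$$\prod_{j=1}^n\frac{\delta(\theta+G_j)}\theta>1 .$$

The arithmetic–geometric mean inequality gives

$$\theta n\le\delta\sum_j(\theta+G_j)\le\delta\Psi(\theta).$$

The bound $\theta n\le\delta\Psi(\theta)$ also holds when $n=0$. Hence $\theta^{-\delta}\Psi(\theta)$ is nonincreasing. By (14), $\Psi(1/\lambda)\le9MT/\lambda$, and by (12), $\Psi(1/\mu)\ge1/(4\mu)$. Consequently

$$\frac1{4\mu}\le\frac{9MT}\lambda\Big(\frac\lambda\mu\Big)^\delta,$$

which proves (iii).

*Part (iv).* Now $f_t=\alpha_th(\xi_t-y_t)$. Define $r_t$, $\overline r_t$, $P_h$ and $K_h$ through $y$ instead of $w$, and put $\eta(s,t)=\alpha_s\ell(s,t-1)$. The derivations of (12) and (13) are unchanged.

Follow the proof of Lemma 2 for the single eigenvalue $h=\lambda$, with $W_t=\|y_t\|$ and the same $\sigma_0$ and $B$. All steps are small, and $\|\xi_t\|^2\ge\|y_t\|^2/N$. Identity (6) becomes

$$A_{t+1}^2=\beta_t^2\big[A_t^2+x_t^2\|\xi_t\|^2\|y_t\|^2\big].$$

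The induction for (7) gives $(t-s)/4\le y_t\le t-s$. Hence the first inequality in (8), the bounds (9) and (11), and $A_b\le16T^4B^2$ all remain valid. On a complete run, (11) yields

$$A_{s_1}^2\ge\pi(s_0,s_1)^2\,\big(1+10^{-7}/N\big)A_{s_0}^2 .$$

On an unfinished run, $A_{s_1}\ge\pi(s_0,s_1)A_{s_0}$. The factors $\pi$ multiply to at least $1/2$ over a window. So a window contains at most $CN\Lambda$ complete runs. Using $M=CN\Lambda$ in (14), together with (12), proves (iv). □

*Proof of Theorem 2.* Put $\gamma=1-\beta=\max\{\alpha\lambda,\sqrt{\alpha\mu}\}<1$ and $\theta=1-1/(8\tau)$. Fix an eigenvalue $h$, and set $x=\alpha h\le1/2$.

Let $K_j$ and $Y_j$ be the coefficients of $\xi_s$ in $w_{s+j}$ and $y_{s+j}$. Then $Y_0=0$, $Y_1=x$, and for $j\ge1$,

$$Y_{j+1}=(1-x)K_j=(1-x)\big[(1+\beta)Y_j-\beta Y_{j-1}\big].$$

Let $p$ be the monic characteristic polynomial of this recursion, and put $\omega=1-(1-x)\beta$. We have

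$$p(1)=x,\qquad p'(1)=x+\omega,\qquad\max(x,\gamma)\le\omega\le x+\gamma .$$

The choice of parameters gives $1-\theta=\alpha\mu/(8\gamma)\le\min\{\gamma/8,\,x/(4\omega)\}$. Consequently $\theta^2-(1-x)\beta\ge\omega/2$ and $p(\theta)\ge x/2$.

Recall the variance formula for a second-order autoregression. Let $\psi_{-1}=0$, $\psi_0=1$ and $\psi_{j+1}=a_1\psi_j-a_2\psi_{j-1}$, where $0\le a_2<1$ and $0\le a_1<1+a_2$. This recursion is stable, and

$$\sum_{j\ge0}\psi_j^2=\frac{1+a_2}{(1-a_2)\big((1+a_2)^2-a_1^2\big)}\le\frac1{(1-a_2)(1+a_2-a_1)}.$$

Apply it to $\psi_j=\theta^{-j}Y_{j+1}/x$. Since $|K_j|\le2|Y_{j+1}|$,

$$\sum_{j\ge1}\theta^{-2j}K_j^2\le\frac{16x}\omega\le16\min(1,h/\lambda).\tag{16}$$

We also need a bound over a single round. A noiseless step satisfies

$$xy_{t+1}^2+(y_{t+1}-y_t)^2=xy_t^2+(1-x)v_t^2-x^2(1-x)w_t^2 .$$

Thus $xy_t^2+v_t^2$ is nonincreasing without noise. Just after a unit noise impulse it is at most $2x^2$. Hence $Y_j^2\le2x$ and $K_j^2\le8x$.

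If $(E-1)\gamma\le1$, then $\theta^{-2j}\le2$ for $j<E$. Otherwise the bound $16x/\omega$ in (16) is at most $16(E-1)x$. In both cases,

$$\sum_{1\le j<E}\theta^{-2j}K_j^2\le16(E-1)\alpha h .\tag{17}$$

The constant sequence $y_t=w_t=\xi_t=1$ solves (2), and $P_h(t)\to0$ by stability. So $P_h(t)=\sum_{j>t}K_j$. Cauchy–Schwarz and (16) give $P_h(t)^2\le128\tau\theta^{2t}$.

Under full averaging, a device's coordinate at time $t$ contains the averaged noises from before the latest communication. It contains the device's own noises from at most $E-1$ later steps. By (3),

$$r_t\le\sigma^2+128\tau\theta^{2t}\,\overline r_0+\sum_{j=1}^tU_jr_{t-j},\qquad U_j=2\Big(\frac1N+\mathbf 1_{j<E}\Big)\sum_iK_j(\lambda_i)^2 .$$

Inequalities (16) and (17) show that

$$\sum_j\theta^{-2j}U_j\le\frac{32d_\lambda}N+32(E-1)\alpha\operatorname{tr}H\le\frac12 .$$

Induction then gives $r_t\le256\tau\theta^{2t}\,\overline r_0+2\sigma^2$. The virtual sequence contains only averaged noises, so

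$$\overline r_T\le128\tau\theta^{2T}\,\overline r_0+\frac{32d_\lambda}N\big(256\tau\theta^{2T}\,\overline r_0+2\sigma^2\big).$$

The theorem follows from $d_\lambda\le N/128$ and $\theta^{2T}\le e^{-T/(4\tau)}$. □

*Proof of Corollary 1.* For $\lambda_d\le h\le L$, counting indices gives

$$m(h)\ge(1-2^{-1/q})(L/h)^{1/q}-1 .$$

So for each $n\ge1$ there is a number $\lambda^{(n)}\in[cLn^{-q},L]$ such that $m(h)\ge n$ throughout $[\lambda_d,\lambda^{(n)}]$. Take $\mu=\lambda_d$ in Theorem 1. Whenever the $\lambda$ chosen below is smaller than $\mu$, or does not exist, the corresponding claim already follows from $T\ge1$.

For (a), use part (i) of Theorem 1 with $n=\nu_0N$ to get $T\ge c\kappa/(N^q\Lambda)$. Part (ii) with $n=\nu_0$ gives $T\lceil T/E\rceil\ge c\kappa/\Lambda$. If $T\le E$, this yields $T\ge c\kappa/\Lambda\ge c\sqrt{E\kappa}/\Lambda$. If $T>E$, it yields $2T^2/E\ge c\kappa/\Lambda$. The lower bound follows in both cases.

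For the converse, comparison with an integral gives $d_\lambda\le\frac q{q-1}(L/\lambda)^{1/q}$ and $\operatorname{tr}H\le\frac q{q-1}L$. Theorem 2 therefore applies with $\lambda=\max\{\mu,CLN^{-q}\}$, and then $\tau\le C(\kappa/N^q+\sqrt{E\kappa})$.

For (b), use part (iii) with $\nu=\max\{\nu_0,\log^2(2\kappa)\}$ and $n=\nu N$. This choice makes $(\lambda/\mu)^{8/\sqrt\nu}\le e^8$.

For (c), use part (iv) with the largest eigenvalue that is at most $L/(2\cdot10^4)$.

For (d), repeat the proof of (b) with $\mu=\lambda_j$, so that $j^q$ replaces $\kappa$. An error below $\Delta(\lambda_j)/2$ would force

$$T\ge\frac{c\,j^q}{N^q\log^{2q+1}(2Nj^q)} .$$

This fails for the stated $j$ when $C$ is large enough. □
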